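\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathcal{R}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Constant-Factor Lower Bound for Multi-Channel Wireless Capacity Maximization with Power Control in the SINR Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In the \emph{$k$ channel capacity maximization problem}, as many wireless links as possible have to be assigned to $k$ channels, with freely chosen powers, so that all SINR constraints hold. Kesselheim gave a constant-factor approximation in fading metrics and asked whether there is a PTAS.

We show that there is none when $k$ is part of the input, unless $\mathrm{P}=\mathrm{NP}$. For every fixed rational path-loss exponent $\alpha>0$ and gain $\beta\ge1$, approximation within any factor below $161/160$ is NP-hard in the Euclidean plane, even if all links have nearly the same length. For $\alpha\neq1$, a smaller constant lower bound holds even on a line.

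In the same settings, minimizing the schedule length has no asymptotic PTAS unless $\mathrm{P}=\mathrm{NP}$. For a single channel in the plane, a $(1+\varepsilon)$-approximation needs time $n^{\Omega(1/\varepsilon)}$ under the Exponential Time Hypothesis. All bounds concern algorithms that may not violate the SINR threshold.
\end{abstract}

\section{Introduction}
How many transmissions a wireless network can carry at once depends on the channels and on the powers that the devices use. The physical interference model captures both choices: a transmission succeeds if its signal-to-interference-plus-noise ratio (SINR) reaches a given threshold. Kesselheim~\cite{K11} showed that a greedy algorithm serves a constant fraction of the optimal number of links in this model. His result holds for any number $k$ of channels in so-called fading metrics, such as the plane with path-loss exponent $\alpha>2$. He asked how small the constant can be made, and in particular whether there is a polynomial-time approximation scheme (PTAS).

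There are reasons to expect such a scheme. Interference fades with distance, and the planar gadgets behind NP-hardness proofs usually create no approximation gap. Moreover, once powers are free, the constraints of one channel collapse into a single inequality for an eigenvalue. Thus the problem resembles the multiple knapsack problem, which has a PTAS, more than it resembles packing with several constraints per bin.

In this paper, we show that this single inequality can enforce an \emph{equation}. We assign integers $x_1,\dots,x_t$ to links and place the links so that they can share a channel exactly if $(x_1+\dots+x_t)^2<1/2$. This excludes a PTAS in the most standard geometric setting.

\subsection{Formal Description of the Problems}
A \emph{link} $\ell=(s,r)$ consists of a sender and a receiver in Euclidean space. Its length is $d(s,r)$. A set $\L$ of links is \emph{admissible} if there are powers $p\colon\L\to\mathbb{R}_{>0}$ with
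\[
\frac{p(\ell)}{d(s,r)^\alpha}\ \ge\ \beta\Bigg(\sum_{\ell'=(s',r')\in\L\setminus\{\ell\}}\frac{p(\ell')}{d(s',r)^\alpha}+N\Bigg)\qquad\text{for all }\ell=(s,r)\in\L .
\]
Throughout, $\alpha>0$ and $\beta\ge1$ are fixed rational numbers, and the noise $N\ge0$ is arbitrary. The plane is a fading metric for $\alpha>2$, and the line for $\alpha>1$.

The input of the \emph{$k$ channel capacity maximization problem} is a set $\R$ of $n$ links and a number $k$. The task is to find $k$ disjoint admissible subsets of maximum total size. In the \emph{interference scheduling problem}, all of $\R$ has to be partitioned into as few admissible sets (slots) as possible. Our lower bounds hold even if an algorithm only has to output the sets and not the powers.

\subsection{Our Results}
Our main result is that the $k$ channel problem, with $k$ part of the input, is NP-hard to approximate within any factor below $161/160$ in the plane (Theorem~\ref{thm:main}). The instances have polynomially bounded integer coordinates, and their link lengths differ by a factor of at most $1+1/n$. On the line, we get the factor $1500/1499$ for $\alpha\ne1$ (Theorem~\ref{thm:linehard}). So the guarantee of~\cite{K11} cannot be improved to $1+\varepsilon$ even in one dimension.

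For scheduling, it is NP-hard to use at most $\rho\cdot\OPT+o(\OPT)$ slots if $\rho<601/600$ in the plane, or if $\rho<2001/2000$ on the line with $\alpha\neq1$ (Theorem~\ref{thm:sched}). For $k=1$ we do not exclude a PTAS, but we exclude an efficient one. Under the Exponential Time Hypothesis (ETH), its running time in the plane is $n^{\Omega(1/\varepsilon)}$ (Theorem~\ref{thm:single}).

All these results follow from constructions that turn lists of integers into links (Theorems~\ref{thm:plane} and~\ref{thm:line}). We start from a set of links that is on the boundary of admissibility. Then we move each link in a direction that has no first-order effect, and arrange for the second-order effect to be a perfect square.

\subsection{Related Work}
The constant-factor guarantee for capacity maximization was extended to all metrics in~\cite{K12}. For scheduling in fading metrics, Halld\'orsson and Tonoyan~\cite{HT15} achieve a factor of $O(\log^*\Delta)$, where $\Delta$ is the ratio of the extreme link lengths.

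Much less is known about lower bounds. Goussevskaia et al.~\cite{GOW07} prove NP-hardness in the plane for fixed powers, also by encoding numbers in distances. With power control, Andrews and Dinitz~\cite{AD09} show that capacity maximization is NP-hard. Katz et al.~\cite{KVW10} do so for scheduling with bounded powers. The closest result to ours is by Lin and Schalekamp~\cite{LS12}. They show that, with unrestricted powers and $\alpha\ge3$, it is NP-hard to decide whether three slots suffice in the plane, and they leave smaller $\alpha$ open. This excludes absolute factors below $4/3$ for scheduling. It excludes neither schedules of length $\OPT+1$ nor a PTAS for capacity.

Larger gaps are known for non-geometric gains~\cite{GHW14}, and for uniform powers in general metrics when $\alpha$ grows with $n$~\cite{HM11}. Halld\'orsson and Tonoyan~\cite{HT15} point out the lack of APX-hardness results in geometric settings. To our knowledge, ours are the first constant gaps for geometric SINR capacity, and the first for geometric SINR scheduling that persist as the optimum grows.

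The combinatorial side of our reductions is not new. Representing matchings by zero sums, and splitting quadruples into triples, follows Garey and Johnson~\cite{GJ79}. Woeginger~\cite{W97} used such numbers for two-dimensional vector packing, where two opposite inequalities provide the equation; see Ray~\cite{R21} for a corrected proof with dummy items. ETH lower bounds for $t$-SUM are due to P\u{a}tra\c{s}cu and Williams~\cite{PW10}. The eigenvalue view of power control goes back at least to Zander~\cite{Z92}. Our contribution is the geometric construction that obtains the equation from power control.

\section{Nearly Tight Sets}
Before constructing any links, we need a test for admissibility that is easy to perturb. For distinct links $\ell=(s,r)$ and $\ell'=(s',r')$, let
\[
A(\ell,\ell')=\beta\,\frac{d(s,r)^\alpha}{d(s',r)^\alpha},
\]
and let $A(\ell,\ell)=0$. For links numbered $1,\dots,t$ this gives a matrix $A$. Any feasible power vector $\tilde p$ satisfies $A\tilde p\le\tilde p$. Conversely, if a positive vector satisfies $A\tilde p<\tilde p$ in every row, then a large multiple of it is feasible, whatever the noise.

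Let $C$ be $A$ without its first row and column. Let $A_{1*}$ and $A_{*1}$ be this row and column without their first entry. We call $A$ \emph{regular} if $\sum_{h\ge0}C^h$ converges. In this case $(I-C)^{-1}$ is nonnegative, and we define
\[
\Phi(A)=A_{1*}(I-C)^{-1}A_{*1},\qquad
p=\begin{pmatrix}1\\(I-C)^{-1}A_{*1}\end{pmatrix},\qquad
q^{\top}=\big(1,\ A_{1*}(I-C)^{-1}\big).
\]
That is, link $1$ sends at power $1$, all other links respond with the least power they need, and $\Phi$ is the power that link $1$ then needs.

\begin{proposition}\label{prop:phi}
Let $A$ be the regular matrix of a set $\L$.
\begin{enumerate}
\item[(a)] The set $\L$ is admissible if $\Phi(A)<1$, and not admissible if $\Phi(A)>1$. Without link $1$, it is always admissible.
\item[(b)] Removing a link $j\ne1$ preserves regularity and decreases $\Phi$ by at least $A_{1j}A_{j1}$.
\item[(c)] If $A'$ is another regular $t\times t$ matrix, with vector $p'$, then $\Phi(A')-\Phi(A)=q^\top(A'-A)p'$.
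\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $\Phi<1$, give link $1$ power $1$ and the others the powers $(I-C)^{-1}(A_{*1}+\eta\mathbf 1)$. For small $\eta>0$, all rows are strict. Without link $1$, use $(I-C)^{-1}\mathbf 1$. Conversely, let $A\tilde p\le\tilde p$ and $\tilde p_1=1$. Rows $2,\dots,t$ give $\tilde p\ge p$, and then row $1$ gives $\Phi\le1$.

(b) Expand $\Phi=\sum_{h\ge0}A_{1*}C^hA_{*1}$ into products of entries. All products are nonnegative, and $A_{1j}A_{j1}$ is one of those that disappear.

(c) By definition, $(I-A')p'=(1-\Phi(A'))e_1$ and $q^\top(I-A)=(1-\Phi(A))e_1^\top$. As $p'_1=q_1=1$, we get $q^\top(I-A')p'=1-\Phi(A')$ and $q^\top(I-A)p'=1-\Phi(A)$. Now subtract.
\end{proof}

Let $t\ge3$, and let $X_1,\dots,X_t$ be nonempty lists of integers, with repetitions allowed. Consider a request set $\R$ that has one link for each list entry. The links belonging to $X_i$ form \emph{class} $i$. A \emph{transversal} consists of one link from each class, and its \emph{sum} is the sum of the corresponding entries. We say that $\R$ \emph{encodes} the lists if the following holds.
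\begin{enumerate}
\item[(E1)] Every set of at most $t-1$ links from distinct classes is admissible.
\item[(E2)] A transversal is admissible if and only if its sum is zero.
\item[(E3)] No admissible set of three or more links contains two links of one class.
\end{enumerate}
In particular, an admissible set has at most $t-1$ links unless it is a transversal of sum zero.

\begin{proposition}\label{prop:enc}
Suppose that the following holds for some $a\in(0,1]$.
\begin{enumerate}
\item[(i)] We have $A(\ell,\ell')\ge a$ for all distinct $\ell,\ell'\in\R$, and $A(\ell,\ell')\ge1-a^2/2$ if they are in the same class.
\item[(ii)] Every transversal, ordered by class, has a regular matrix. It has $\Phi<1$ if its sum is zero, and $1<\Phi<1+a^2$ otherwise.
\end{enumerate}
Then $\R$ encodes the lists.
\end{proposition}

\begin{proof}
Property (E2) is Proposition~\ref{prop:phi}(a). For (E1), it suffices to consider a transversal with one link removed. If this is link $1$, part (a) applies. Otherwise $\Phi$ drops below $1$ by part (b).

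For (E3), suppose that an admissible set contains $\ell,\ell'$ from one class and a third link $\ell''$, with feasible powers $\tilde p$. Then $\tilde p(\ell')\ge(1-a^2/2)\,\tilde p(\ell)$ and $\tilde p(\ell'')\ge a\,\tilde p(\ell)$. The constraint of $\ell$ now gives $\tilde p(\ell)\ge\big((1-a^2/2)^2+a^2\big)\tilde p(\ell)>\tilde p(\ell)$, a contradiction.
\end{proof}

\section{Encoding Numbers in the Plane}
In this section, we show that any constant number of lists can be encoded in the plane.

\begin{theorem}\label{thm:plane}
Fix $t\ge3$. Let $X_1,\dots,X_t$ be nonempty lists with $n$ entries in total, all of them integers in $[-B,B]$, where $B\ge n$. In time $n(\log B)^{O(1)}$, one can compute a request set in the plane that encodes them. Its nodes are distinct and have integer coordinates bounded by $B^{O(1)}$. Its link lengths differ by a factor of at most $1+1/n$.
\end{theorem}

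We place $t$ unit links on the horizontal axis such that $\Phi\approx1$. An entry $x$ is represented by displacing a sender and its receiver vertically, by amounts proportional to $x$. This changes distances only to second order, and the distance between links $i$ and $j$ contributes a product $x_ix_j$ to $\Phi$. Displacing the receivers by suitably larger amounts than the senders gives all these products almost the same coefficient. Small changes of the link lengths then supply the squares $x_i^2$.

\begin{proof}
Constants may depend on $t$, $\alpha$ and $\beta$. Let $M=KB^2$ and $\delta=M^{-c}$, where first $K$ and then $c$ is chosen as a sufficiently large integer constant. We write $O_M(f)$ for a quantity of absolute value at most $M^{O(1)}f$, with an exponent that does not depend on $c$.

\paragraph{The base configuration.}
Let $b_0=\beta^{1/\alpha}\ge1$ and $b\in[b_0,2b_0]$. On the horizontal axis, put
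\[
s_1=0,\quad r_1=1,\qquad s_2=b+1,\quad r_2=b,\qquad s_i=M^i,\quad r_i=M^i+1\quad(3\le i\le t).
\]
Let $\sigma_i=r_i-s_i\in\{-1,1\}$ and $d_{ij}=|r_i-s_j|$. For $i\ne j$ we have $A_{ij}=\beta d_{ij}^{-\alpha}$, where
\begin{equation}\label{eq:dist}
d_{12}=d_{21}=b,\qquad\text{and otherwise}\qquad d_{ij}=M^{\max\{i,j\}}\big(1+O(1/M)\big).
\end{equation}
The row sums of $C$ are at most $1/4$, so $A$ is regular. Furthermore, $\Phi(A)$ exceeds $A_{12}A_{21}=(b_0/b)^{2\alpha}$ by a positive amount of order $O(M^{-\alpha})$. Hence $\Phi>1$ for $b=b_0$, and $\Phi<1$ for $b=2b_0$. As $\Phi$ is $O(1)$-Lipschitz in $b$, bisection finds a value $b$ with
\begin{equation}\label{eq:tight}
|\Phi(A)-1|\le\delta^3 .
\end{equation}
We fix this $b$ and the vectors $p,q$ of $A$. Their entries are $O(1)$. For $i\ne1$, they satisfy $p_i\ge A_{i1}$ and $q_i\ge A_{1i}$. So all $p_i$, all $q_i$, and the numbers $Q_{ij}=q_iA_{ij}p_j$ with $i\ne j$ are at least $M^{-O(1)}$.

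\paragraph{The links.}
Let $\kappa_1=0$ and $\kappa_i=d_{i1}^{\alpha+2}$ for $i\ge2$. Define
\begin{align*}
g_i&=\sum_{j\ne i}Q_{ij}\Big(1-\frac{\sigma_i}{r_i-s_j}\Big),\\
f_i&=\sum_{j\ne i}\left[Q_{ij}\Big(\frac1{p_i}-\frac{\kappa_i}{q_i}\Big)^2-\frac{Q_{ij}\,\kappa_i^2}{q_i^2\,d_{ij}^2}-\frac{Q_{ji}}{p_i^2\,d_{ji}^2}\right].
\end{align*}
The parenthesis in $g_i$ equals $1+1/b$ if $\{i,j\}=\{1,2\}$. Otherwise it is at least $1/2$, because $d_{ij}\ge2$. Therefore $g_i\ge M^{-O(1)}$.

An entry $x$ of $X_i$ is represented by the link with sender $(s_i,u_i)$ and receiver $(r_i+\sigma_ih_i,\,v_i)$, where
\[
u_i=\frac{\delta x}{p_i},\qquad v_i=\frac{\delta\kappa_ix}{q_i},\qquad h_i=\frac{\delta^2}{2g_i}\Big((\beta-f_i)\,x^2-\frac{\beta}{2t}\Big).
\]
Note that $u_i,v_i=O_M(\delta)$ and $h_i=O_M(\delta^2)$.

Finally, we move each node by at most $\delta^4$ to a grid of spacing $\delta^4/(10n)$. We keep the nodes distinct by giving their first coordinates distinct residues modulo $2n$ grid units. The formulas above involve only arithmetic with divisors of size at least $M^{-O(1)}$, rational powers, and the inverse of a well-conditioned matrix. So $O(\log B)$ bits of precision suffice. Scaling the grid to the integers does not change any entry $A(\ell,\ell')$.

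\paragraph{The value of a transversal.}
Consider a transversal with entries $x_1,\dots,x_t$ and matrix $A'$. Up to errors of $O_M(\delta^4)$, which include the rounding, the squared length of its $i$th link is
\[
1+2h_i+(u_i-v_i)^2,
\]
and the squared distance from its $j$th sender to its $i$th receiver is
\[
d_{ij}^2+2\sigma_ih_i(r_i-s_j)+(v_i-u_j)^2 .
\]
For $i\ne j$, this yields
\[
\frac{A'_{ij}}{A_{ij}}=1+\frac\alpha2\left[2h_i\Big(1-\frac{\sigma_i}{r_i-s_j}\Big)+(u_i-v_i)^2-\frac{(v_i-u_j)^2}{d_{ij}^2}\right]+O_M(\delta^4).
\]
In particular, $A'-A=O_M(\delta^2)$ entrywise. So the row sums of $C'$ are at most $1/2$, the matrix $A'$ is regular, and $p'-p=O_M(\delta^2)$.

By Proposition~\ref{prop:phi}(c), the difference $\Phi(A')-\Phi(A)$ therefore equals $\sum_{i\ne j}Q_{ij}(A'_{ij}/A_{ij}-1)$ up to $O_M(\delta^4)$. The only terms of this sum that involve two different links come from
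\[
\frac{2Q_{ij}\,v_iu_j}{d_{ij}^2}=2\beta\delta^2\,\frac{\kappa_i}{d_{ij}^{\alpha+2}}\,x_ix_j .
\]
The remaining terms are collected in $g_i$ and $f_i$. Writing $H_{ij}=\kappa_i/d_{ij}^{\alpha+2}+\kappa_j/d_{ji}^{\alpha+2}$, we get
\begin{align*}
\Phi(A')-\Phi(A)&=\frac\alpha2\Big[\sum_i\big(2g_ih_i+\delta^2f_ix_i^2\big)+2\beta\delta^2\sum_{i<j}H_{ij}x_ix_j\Big]+O_M(\delta^4)\\
&=\frac{\alpha\beta\delta^2}2\Big[\sum_ix_i^2+2\sum_{i<j}H_{ij}x_ix_j-\frac12\Big]+O_M(\delta^4).
\end{align*}
By the choice of the $\kappa_i$, we have $H_{1j}=1$ for all $j\ge2$. For $2\le i<j$, Equation~\eqref{eq:dist} gives
\[
H_{ij}=\Big(\frac{d_{i1}}{d_{ij}}\Big)^{\alpha+2}+\Big(\frac{d_{j1}}{d_{ji}}\Big)^{\alpha+2}=1+O(1/M).
\]
Replacing all $H_{ij}$ by $1$ thus changes the last bracket by $O(B^2/M)$, which is at most $1/8$ by the choice of $K$. Together with~\eqref{eq:tight} and the choice of $c$, we obtain
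\begin{equation}\label{eq:square}
\Phi(A')=1+\frac{\alpha\beta\delta^2}2\Big[(x_1+\dots+x_t)^2-\frac12+\xi\Big],\qquad|\xi|\le\frac14 .
\end{equation}

\paragraph{Checking the conditions.}
Let $a$ be half the smallest off-diagonal entry of $A$, so that $M^{-O(1)}\le a\le1/2$. All nodes are within $O_M(\delta)$ of their base positions. Hence entries between different classes are at least $a$, and entries within a class are $\beta(1+O_M(\delta))\ge1-a^2/2$. This is condition (i) of Proposition~\ref{prop:enc}.

The bracket in~\eqref{eq:square} is negative if the sum is zero and positive for any other integer sum. Moreover, $\Phi(A')-1=O_M(\delta^2)$ is less than $a^2$. This is condition (ii). Before scaling, all lengths are $1+O_M(\delta^2)$, which gives the claimed length ratio.
\end{proof}

\section{Deriving the Lower Bound}
We can now forget about the geometry. For given lists, let $\nu$ be the maximum number of disjoint transversals of sum zero.

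\begin{observation}\label{obs:count}
If $\R$ encodes $t$ lists of length at least $k$ each, then the optimum on $k$ channels is $(t-1)k+\min\{k,\nu\}$.
\end{observation}

\begin{proof}
Only transversals of sum zero have more than $t-1$ links, which gives the upper bound. To attain it, use $\min\{k,\nu\}$ such transversals. Give each remaining channel one unused link from each of the first $t-1$ classes.
\end{proof}

An instance of $(t-1)$-dimensional matching has $t-1$ parts, each numbered $1,\dots,m$, and a set of hyperedges $(j_1,\dots,j_{t-1})$. One looks for as many disjoint hyperedges as possible. Its \emph{standard lists} are as follows. For $i<t$, the list $X_i$ contains $j(m+1)^{i-1}$ for $j=1,\dots,m$. The list $X_t$ contains $-\sum_ij_i(m+1)^{i-1}$ for each hyperedge. By uniqueness of digits, a transversal of sum zero consists of a hyperedge and its own elements. So $\nu$ is the size of a maximum matching.

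\begin{fact}[Hazan, Safra and Schwartz~\cite{HSS03}]\label{fact:6dm}
It is NP-hard to approximate $6$-dimensional matching within any constant factor below $23/22$.
\end{fact}

\begin{theorem}\label{thm:main}
Fix rational $\alpha>0$ and $\beta\ge1$. With $k$ part of the input, it is NP-hard to approximate $k$ channel capacity maximization in the plane within any constant factor $\rho<161/160$. This holds even if coordinates are polynomially bounded integers and lengths differ by a factor of at most $1+1/n$.
\end{theorem}

\begin{proof}
Encode the standard lists of a $6$-dimensional matching instance by Theorem~\ref{thm:plane}, with $t=7$. Run a $\rho$-approximation for each $k\le n$. For $k=\nu$, the optimum is $7\nu$ by Observation~\ref{obs:count}, so the algorithm serves at least $7\nu/\rho$ links. Hence at least $(7/\rho-6)\nu$ channels carry seven links, and these channels form a matching. For $\rho<161/160$, the constant $7/\rho-6$ exceeds $22/23$. The claim follows from Fact~\ref{fact:6dm}.
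\end{proof}

More generally, the proof turns any hardness factor $\gamma$ for $(t-1)$-dimensional matching into the factor $t/(t-1+1/\gamma)$.

The construction also has consequences for a single channel. Here the optimum is $t$ if some transversal has sum zero, and $t-1$ otherwise. So any factor below $t/(t-1)$ solves the $t$-SUM problem. For example, beating $3/2$ is at least as hard as integer $3$-SUM, up to polylogarithmic factors. Letting $t$ grow gives the following.

\begin{theorem}\label{thm:single}
Assume ETH, and fix rational $\alpha>0$ and $\beta\ge1$. There is an absolute constant $c>0$ such that, for every sufficiently small $\varepsilon>0$, no algorithm approximates single-channel capacity maximization in the plane within $1+\varepsilon$ in time $O(n^{c/\varepsilon})$. This holds even if coordinates have $O_\varepsilon(\log n)$ bits and lengths differ by a factor of at most $1+1/n$.
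\end{theorem}

\begin{proof}
By the sparsification lemma~\cite{IPZ01} and the textbook reduction from $3$-SAT, ETH implies the following for some $c_0>0$. Subset Sum with $m$ numbers of $O(m)$ bits cannot be solved in time $O(2^{c_0m})$.

Let $t=\lfloor1/\varepsilon\rfloor\ge\max\{3,2/c_0\}$. Split the numbers into $t$ groups of nearly equal size. Let $X_i$ list all subset sums of group $i$, and subtract the target from all entries of $X_1$. Then $n=\Theta(2^{m/t})$ and $B=2^{O(m)}$, so Theorem~\ref{thm:plane} takes time $O(2^{c_0m})$. As $1+\varepsilon<t/(t-1)$, a $(1+\varepsilon)$-approximation returns $t$ links exactly if the Subset Sum instance has a solution. For $c=c_0/2$, its running time would be $O(n^{c_0t})=O(2^{c_0m})$.
\end{proof}

\section{Links on a Line}
The proof of Theorem~\ref{thm:plane} depends on displacing nodes perpendicularly to the axis. On a line this is impossible. Nevertheless, three lists can still be encoded if we add two classes that carry no information.

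\begin{theorem}\label{thm:line}
Let $\alpha\ne1$. Let $X_1,\dots,X_5$ be nonempty lists with $n$ entries in total, all of them integers in $[-B,B]$, where $B\ge n$. Suppose that $X_1$ and $X_2$ contain only zeros. In polynomial time, one can compute a request set on the line that encodes them. Its nodes are distinct integers bounded by $B^{O(1)}$, and its link lengths differ by a constant factor.
\end{theorem}

The proof is given in Appendix~\ref{app:line}. To apply the theorem, we need a gap for triples of sum zero. We derive it from the following result.

\begin{fact}[Chleb\'ik and Chleb\'ikov\'a~\cite{CC06,CC09}; see also {\cite[Theorem~1]{R21}}]\label{fact:3dm}
Consider $3$-dimensional matching with parts of size $m$, where each element lies in exactly two hyperedges, so that there are $2m$ hyperedges. Let $\nu_0$ be the size of a maximum matching and $k_0=\lceil0.9793\,m\rceil$. It is NP-hard to distinguish $\nu_0\ge k_0$ from $\nu_0\le k_0-m/100$.
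\end{fact}

The thresholds in the cited statement are $0.97933\ldots$ and $0.96900\ldots$, which we have weakened slightly.

\begin{proposition}\label{prop:triples}
From such an instance, one can compute lists $X_3,X_4,X_5$ of lengths $3m,5m,3m$, with polynomially bounded entries, whose maximum number of disjoint triples of sum zero is $2m+\nu_0$.
\end{proposition}

\begin{proof}
Number the hyperedges $e=1,\dots,2m$, and let $(i_e,j_e,l_e)$ be the elements of $e$. We write entries as vectors of four signed digits in base $6m+1$. A sum of three entries then vanishes only if it vanishes in each digit. With $i,j,l$ ranging over $1,\dots,m$, the lists are
\begin{align*}
X_3:&\quad(i,0,0,0),&&x_e=(0,0,0,e),\\
X_4:&\quad(0,j,0,0),&&y_e=(i_e,j_e,0,-e),\qquad y'_e=(0,0,-l_e,-e),\\
X_5:&\quad(0,0,l,0),&&z_e=(-i_e,-j_e,0,0).
\end{align*}
We refer to the entries in the left column as the elements $i$, $j$ and $l$. Looking at the last digit first shows that there are three types of triples of sum zero:
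\begin{enumerate}
\item[(I)] $(i,j,z_{e'})$ with $(i_{e'},j_{e'})=(i,j)$;
\item[(II)] $(x_e,y_e,z_{e'})$ with $(i_{e'},j_{e'})=(i_e,j_e)$;
\item[(III)] $(x_e,y'_e,l_e)$.
\end{enumerate}
Given a matching, take $(i_e,j_e,z_e)$ and $(x_e,y'_e,l_e)$ for each of its hyperedges, and $(x_e,y_e,z_e)$ for all other hyperedges. This gives $2m+\nu_0$ disjoint triples.

Conversely, group any disjoint triples by their pair $(i,j)$, which for types II and III is $(i_e,j_e)$. Suppose that $n_{ij}$ hyperedges have this pair. The group contains at most one triple of type I and at most $n_{ij}$ others. If it has $n_{ij}+1$ triples, the one of type I uses one of the $n_{ij}$ suitable entries $z_{e'}$. So the others cannot all be of type II, and one is of type III, say for $e$. The group then uses all three elements of $e$. The hyperedges obtained in this way from different groups are disjoint. Hence there are at most $\sum n_{ij}+\nu_0=2m+\nu_0$ triples.
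\end{proof}

\begin{theorem}\label{thm:linehard}
Fix rational $\alpha>0$ with $\alpha\ne1$, and rational $\beta\ge1$. With $k$ part of the input, it is NP-hard to approximate $k$ channel capacity maximization on the line within any constant factor below $1500/1499$.
\end{theorem}

\begin{proof}
Take the lists of Proposition~\ref{prop:triples}, let $X_1$ and $X_2$ consist of $5m$ zeros each, and apply Theorem~\ref{thm:line}. Let $k=2m+k_0\le3m$. By Observation~\ref{obs:count}, the optimum is $5k$ in the first case of Fact~\ref{fact:3dm}. In the second case, it is at most $5k-m/100\le5k\,(1-1/1500)$.
\end{proof}

\section{Scheduling Single-Hop and Multi-Hop Requests}
In the scheduling problem no link may be dropped. We therefore pad the lists until an optimal schedule has no room to spare.

\begin{theorem}\label{thm:sched}
Fix rational $\alpha>0$ and $\beta\ge1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm for interference scheduling in the plane uses at most $\rho\cdot\OPT+o(\OPT)$ slots for a constant $\rho<601/600$. If $\alpha\ne1$, the same holds on the line for $\rho<2001/2000$.
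\end{theorem}

\begin{proof}
Suppose that $\R$ encodes $t$ lists of length at most $T$ each, with $(t-1)T+k$ entries in total. Any $T'$ slots hold at most $(t-1)T'+\nu$ links. Therefore
\[
\OPT\ge T+\frac{k-\nu}{t-1}.
\]
On the other hand, $\OPT\le T$ if $\nu\ge k$. To see this, fill $k$ slots with transversals of sum zero. This leaves $(t-1)(T-k)$ links, at most $T-k$ in each class. Sort them by class and deal them cyclically to the other $T-k$ slots. Each slot receives $t-1$ links from distinct classes and is admissible by (E1).

We start from Fact~\ref{fact:3dm}. A \emph{dummy} is an entry so large that every transversal containing it has a positive sum. Adding dummies does not change $\nu$.

In the plane, take the standard lists with $t=4$, which have lengths $m,m,m,2m$. Let $T=2m$ and $k=k_0$, and distribute $m+k\le2m$ dummies evenly over $X_1$ and $X_2$. The two cases give $\OPT\le T$ and $\OPT\ge T+m/300=(601/600)\,T$.

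On the line, take the lists from the proof of Theorem~\ref{thm:linehard}, which have $21m$ entries. Let $T=5m$ and $k=2m+k_0$, and add $k-m\le2m$ dummies to $X_3$. The two cases give $\OPT\le T$ and $\OPT\ge T+m/400=(2001/2000)\,T$.

In both constructions $\OPT=\Theta(m)$, so the algorithm would tell the cases apart for all large $m$.
\end{proof}

In particular, scheduling with unrestricted powers is NP-hard in the plane for the exponents $\alpha<3$ left open in~\cite{LS12}. The bounds carry over to the multi-hop problems of~\cite{K11}. For fixed paths, let each path be a single link. For joint routing and scheduling, let the edge set be $\R$, which leaves each packet only one route.

\section{Conclusions and Open Problems}
We have seen that power control can enforce exact linear equations among a constant number of links. As a result, the approximation factor for $k$ channel capacity maximization cannot approach $1$ in the plane or on the line, for the parameters stated above, unless $\mathrm{P}=\mathrm{NP}$.

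Our constants are far from the guarantee of the greedy algorithm, and we do not determine the best possible factor. For a single channel, we only bound the running time of an approximation scheme, using instances whose optimum is $O(1/\varepsilon)$. We have also not treated gains $\beta<1$, or the line with $\alpha=1$.

Finally, the sets in our instances meet or miss the SINR threshold by inverse-polynomial margins. The results therefore say nothing about algorithms that may lower $\beta$ by a constant factor. It would be interesting to know whether any such slack allows a PTAS for arbitrary $k$ and arbitrary link lengths in fading metrics.

\appendix
\section{Proof of Theorem~\ref{thm:line}}\label{app:line}
We keep the first two links of the planar construction and put three short links close to the sender of link $1$. Each short link has one direction of motion that leaves $\Phi$ unchanged to first order. The three mixed second derivatives in these directions can be rescaled to the cross terms of $(x_3+x_4+x_5)^2$ provided that their product is positive. We first find a configuration with this property and then perturb it.

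\subsection{The Base Configuration}
Consider the even functions
\[
G_+(z)=\frac{2\cosh(\alpha z/2)}{|2\sinh(z/2)|^\alpha}\quad(z\ne0),\qquad\qquad G_-(z)=\frac{2\cosh(\alpha z/2)}{(2\cosh(z/2))^\alpha}.
\]
If $|y|=e^z$ and $|y'|=e^{z'}$, then $(|y|^\alpha+|y'|^\alpha)/|y-y'|^\alpha$ equals $G_+(z-z')$ when $y$ and $y'$ have the same sign, and $G_-(z-z')$ otherwise.

On $z>0$, the function $\log G_+$ has a positive second derivative, so $G_+''>0$. Furthermore, $G_-'(0)=0$ and $(\log G_-)''(0)=(\alpha^2-\alpha)/4$. As $\alpha\ne1$, this gives $G_-''(0)\ne0$. Being bounded and not constant, $G_-$ is neither convex nor concave on $\mathbb R$. So we can fix a rational $z^*>0$ with
\begin{equation}\label{eq:sign}
G_+''(z^*)\,G_-''(0)\,G_-''(z^*)<0 .
\end{equation}

As before, let $s_1=0$, $r_1=1$, $s_2=b+1$ and $r_2=b$, with $b\in[b_0,2b_0]$. Let $\varphi=\beta/b^\alpha=A_{12}=A_{21}$. From now on, $i$ and $j$ range over $\{3,4,5\}$. Let $\mu>0$ be small and $\lambda=\mu^{2+2/\alpha}$. Link $i$ has two parameters $z_i$ and $w_i$. With $y_3=e^{z_3}$, $y_4=e^{z_4}$ and $y_5=-e^{z_5}$, its nodes are
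\[
r_i=\lambda y_i,\qquad s_i=\lambda y_i\big(1+(\mu w_i/\beta)^{1/\alpha}\big).
\]
The \emph{base point} is $(z_3^0,z_4^0,z_5^0)=(0,z^*,0)$ and $w_3=w_4=w_5=1$. We restrict the parameters to a fixed closed box around it on which $z_3\ne z_4$ and $w_i\ge1/2$.

We write $O^*(f)$ for a function on this box that is $O(f)$ together with all its partial derivatives of order at most two, uniformly in $b$, as $\mu\to0$. Such bounds are preserved under sums and products. As $\lambda\le\mu^2$ and $\lambda^\alpha\le\mu^2$, the entries of $A$ are
\begin{gather*}
A_{i1}=\mu w_i,\qquad A_{i2}=O^*(\mu^3),\qquad A_{1i}=\beta+O^*(\mu^2),\qquad A_{2i}=\varphi+O^*(\mu^2),\\
A_{ij}=\mu w_i\frac{|y_i|^\alpha}{|y_i-y_j|^\alpha}+O^*(\mu^{1+1/\alpha})\qquad(i\ne j).
\end{gather*}
Rows $3,4,5$ of $C$ are $O^*(\mu)$, and $A_{22}=0$. Hence $C^2=O^*(\mu)$. For small $\mu$, the matrix $A$ is therefore regular, and $p=O^*(1)$.

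The entries of $p$ satisfy $p_i=\mu w_i+A_{i2}p_2+\sum_{j\ne i}A_{ij}p_j$. Substituting this equation into itself gives first $p_i=O^*(\mu)$, then $p_i=\mu w_i+O^*(\mu^2)$, and finally
\[
p_i=\mu w_i+\mu^2\sum_{j\ne i}w_iw_j\frac{|y_i|^\alpha}{|y_i-y_j|^\alpha}+O^*(\mu^{2+\gamma}),\qquad\gamma=\min\{1,1/\alpha\}.
\]
Moreover, $p_2=\varphi+\sum_iA_{2i}p_i$ and $\Phi=\varphi p_2+\sum_iA_{1i}p_i$. With $G_{34}=G_+$ and $G_{35}=G_{45}=G_-$, we obtain
\begin{equation}\label{eq:linephi}
\Phi=\varphi^2+(\varphi^2+\beta)\Big[\mu\sum_iw_i+\mu^2\sum_{i<j}w_iw_j\,G_{ij}(z_i-z_j)\Big]+O^*(\mu^{2+\gamma}).
\end{equation}

All derivatives below are taken at the base point. By~\eqref{eq:linephi}, we have $\Phi_{w_i}=\Theta(\mu)$, while $\Phi_{z_i}$ and all second derivatives are $O(\mu^2)$. So the numbers $c_i=-\Phi_{z_i}/\Phi_{w_i}$ are $O(\mu)$. The directional derivative $D_i=\partial_{z_i}+c_i\partial_{w_i}$ satisfies $D_i\Phi=0$. Let $H_{ij}=D_iD_j\Phi$. For $i<j$, Equation~\eqref{eq:linephi} gives
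\[
H_{ij}=-(\varphi^2+\beta)\,\mu^2\,G_{ij}''(z_i^0-z_j^0)+O(\mu^{2+\gamma}).
\]
By~\eqref{eq:sign}, we can now fix $\mu$ as a small rational constant such that the following holds.
\begin{itemize}
\item For all $b\in[b_0,2b_0]$, we have $H_{34}H_{35}H_{45}>0$, and the numbers $|H_{ij}|$ with $i\ne j$ and $\Phi_{w_i}$ are bounded away from zero.
\item At the base point, $\Phi>1$ for $b=b_0$ and $\Phi<1$ for $b=2b_0$.
\end{itemize}
From here on, constants may depend on $\mu$. The function $\Phi$ is smooth in $b$ and the six parameters, so its third derivatives are bounded. All distances between a sender and a receiver lie between two positive constants.

\subsection{Perturbing the Short Links}
Let $\delta=1/(KB^3)$ for a large integer constant $K$. By bisection, choose $b$ such that $|\Phi-1|\le\delta^3$ at the base point. Define
\[
\theta_3=\sqrt{\frac{H_{45}}{H_{34}H_{35}}},\qquad\theta_4=\frac1{\theta_3H_{34}},\qquad\theta_5=\frac1{\theta_3H_{35}} .
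\]
These numbers are real because $H_{34}H_{35}H_{45}>0$. They are bounded, and $\theta_i\theta_jH_{ij}=1$ for all $i\ne j$.

The entries of $X_1$ and $X_2$ are represented by copies of links $1$ and $2$. An entry $x$ of $X_i$ is represented by link $i$ with parameters
\[
z_i=z_i^0+\delta\theta_ix,\qquad w_i=1+\delta\theta_ic_ix+\delta^2\,\frac{(1-\theta_i^2H_{ii})\,x^2-1/6}{2\,\Phi_{w_i}} .
\]
As in the planar case, we then move all nodes by at most $\delta^3$ to distinct points of a grid, here of spacing $\delta^3/(10n)$. All numbers involved are given by explicit formulas and are needed to $O(\log B)$ bits only, so this takes polynomial time.

Consider a transversal with entries $0,0,x_3,x_4,x_5$. Its matrix is regular. In the Taylor expansion of $\Phi$, the terms linear in $\delta$ vanish because $D_i\Phi=0$. Including the rounding error, we are left with
\begin{align*}
\Phi&=1+\frac{\delta^2}2\sum_i\Big((1-\theta_i^2H_{ii})x_i^2-\frac16\Big)+\frac{\delta^2}2\sum_{i,j}\theta_i\theta_jH_{ij}\,x_ix_j+O(\delta^3B^3)\\
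&=1+\frac{\delta^2}2\Big[(x_3+x_4+x_5)^2-\frac12+O(1/K)\Big].
\end{align*}
For large $K$, this is less than $1$ if the sum is zero. Otherwise it is greater than $1$, by at most $O(\delta^2B^2)$.

Let $a\in(0,1/2]$ be a constant that is at most half of every off-diagonal entry of the base matrix, for all $b$. Each node is within $O(\delta B)=O(1/K)$ of its base position. For large $K$, entries between different classes are therefore at least $a$, entries within a class are at least $\beta(1-O(1/K))\ge1-a^2/2$, and $\Phi<1+a^2$. So Proposition~\ref{prop:enc} applies. The link lengths lie between two positive constants, and scaling the grid to the integers completes the proof. \qed

\end{document}
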